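# The Price of Channel Probing for Arbitrary Independent Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless scheduler probes its users one at a time and serves one probed user in what remains of the slot. We determine how much throughput this can cost relative to a genie that sees all channels for free. Let $\theta$ be the time needed to probe all $K$ users and $\beta<1$ the duration of the longest probe, both in slots. Over independent channels with known but arbitrary finite-mean rate distributions, the worst-case achievable fraction of the genie's throughput region lies between $(1-\beta)^2\rho(\theta)$ and $\rho(\theta)$. This holds for every $K$ and all probing times, and the bounds meet as $\beta\to0$. The function $\rho$ is defined by a scalar differential equation. It equals $1-\theta+\theta^2/2+O(\theta^3)$ for small $\theta$ and $1/(2\theta)+O(\theta^{-2})$ for large $\theta$. In particular, all users can simultaneously keep a fraction $(1-\beta)^2\rho(\theta)$ of their genie-aided proportional fair throughputs. For equal probing times, the upper bound already holds for identically distributed channels. For equal probing times and arbitrarily correlated channels, the worst-case fraction is exactly $\max_{1\le j\le K}(j/K)(1-j\beta)$.

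## I. Introduction

Opportunistic schedulers gain throughput by serving users when their channels are good [2]. With free channel quality information (CQI), gradient rules reach the proportional fair (PF) point of the throughput region [3]. When the CQI must be probed, each additional candidate shortens the transmission, and part of the gain is lost.

Zhou, Fan and Guo [1] asked how large this effect is. In their model a probe takes a fraction $\beta$ of the slot, and all rates have the same distribution up to scale. They derived a stopping rule and a formula for its gain. For 20 users with exponential rates and $\beta=0.1$, they found that about 56% of the genie-aided throughput remains. This figure is specific to one distribution, and their analysis does not cover users whose distributions differ in shape. We ask what fraction can be promised to every user whatever the distributions are, and which scheme keeps the promise.

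Optimal probing strategies and the resulting throughput region are studied in [4], [5], and additive probing costs in [6]. Karaca et al. [7] improve on probing all users by a margin that depends on the channels. The only distribution-free comparison with the genie that we know of is elementary: probing $j$ random users retains the fraction $(j/K)(1-j\beta)$.

Our question is a form of prophet inequality. With no time cost and no recall, the sharp ratio for identically distributed variables is about $0.745$ [8], [9]. It was recently shown to hold for all independent variables when the order can be chosen [11]–[13]. Discounted prophet inequalities, such as those in [14], discount the prophet as well. These results do not cover the present problem, in which recall is allowed and only the scheduler pays for time.

We borrow two ideas. Generating the order from independent arrival times is due to Peng and Tang [10]. Splitting a distribution $F$ into powers $F^t$ comes from extremal processes [15] and was used for prophet inequalities in [16]. The new ingredient is an explicit arrival law that controls the stopping time, the selected rate and the time spent probing all at once.

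The paper is organized as follows.

- Section II gives the model.
- Section III determines the worst-case fraction for independent channels within a factor $(1-\beta)^2$. It gives a scheme, a converse for all schemes, and closed-form bounds.
- Section IV assumes equal probing times. It finds the exact worst-case fraction for correlated channels, and shows that the PF loss under Rayleigh fading is only logarithmic in $K$ for fixed $\beta$.
- Section V evaluates the bounds.

## II. The Network Model

There are $K$ backlogged users, and one is served in each unit-length slot. The rate $R_k\ge0$ of user $k$ is constant within a slot and satisfies $0<\mathbb ER_k<\infty$. The rate vectors are independent and identically distributed (i.i.d.) over slots, with a law known to the scheduler. Except in Section IV-A, we assume:

*(A)* $R_1,\dots,R_K$ are independent.

Probing user $k$ takes time $\beta_k\in(0,1)$ and reveals $R_k$. A *scheme* decides whom to probe next and when to stop, using its observations and private randomness. After probing a set $\mathcal P$, it may serve any $k\in\mathcal P$. That user receives $LR_k$, where
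$$L=\Big(1-\sum_{j\in\mathcal P}\beta_j\Big)^+ .$$
The throughput $T_k$ is the mean amount that user $k$ receives per slot. Put
$$\theta=\sum_k\beta_k,\qquad \beta=\max_k\beta_k,\qquad 
\lambda=\begin{cases}1,&\theta\le1,\\ 1-\beta,&\theta>1.\end{cases}$$
We call $\theta$ the *probing load*. In [1], $\theta=K\beta$.

The throughput region $\Lambda$ is the closure of the set of nonnegative vectors dominated by the throughput vector of some scheme. It is compact and convex. The region $\Lambda^0$ is defined likewise for a genie that sees all rates and has $L=1$. The PF points $\mathbf T^*\in\Lambda$ and $\mathbf T^0\in\Lambda^0$ maximize $\sum_k\ln T_k$. For given probing times, define
$$\gamma^*=\max\{\gamma:\ \gamma\Lambda^0\subseteq\Lambda\text{ for all rate laws satisfying (A)}\}.$$

Since $\Lambda$ is convex and downward closed, separation by a hyperplane gives the following criterion. We have $\gamma\Lambda^0\subseteq\Lambda$ if and only if
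$$\max_{\mathbf T\in\Lambda}\sum_kw_kT_k\ \ge\ \gamma\,\mathbb E\max_kw_kR_k\qquad\text{for all }\mathbf w\ge0. \tag{1}$$

## III. Joint Probing and Scheduling with Independent Channels

### A. The Price of Probing

Let $c(u)=1-\theta u$ and $\bar u=\min(1,1/\theta)$. Thus $c(u)$ is the time left after a fraction $u$ of the probing load has been spent. For $r>0$, consider
$$a(u)e^{\sigma(u)}+u\,c(u)\,e^{(1-u)\sigma(u)}=r,\qquad a'(u)=-c(u)e^{-u\sigma(u)},\qquad a(0)=r. \tag{2}$$
The first equation determines $\sigma$ from $(u,a)$, so (2) is a scalar differential equation for $a$. We follow the solution until $a$ reaches $0$ or $u$ reaches $\bar u$. Call $r$ *attainable* if $a(D)=0$ for some $D<\bar u$, and define
$$\rho(\theta)=\sup\{r>0:\ r\text{ is attainable}\}.$$

**Lemma 1.** *The solution of (2) exists and is unique. The function $\sigma$ is continuously differentiable, $\sigma(0)=0$, and $\sigma'(u)>0$ for $u>0$. Moreover, $0<\rho(\theta)\le1$.*

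*Proof:* See Appendix A.

**Theorem 1.** *For every $K$ and all probing times $\beta_1,\dots,\beta_K\in(0,1)$, the worst-case fraction over independent channels satisfies*
$$(1-\beta)^2\rho(\theta)\ \le\ (1-\beta)\lambda\,\rho(\theta)\ \le\ \gamma^*\ \le\ \rho(\theta).$$

**Corollary 1.** *Under (A), $(1-\beta)\lambda\rho(\theta)\,\mathbf T^0\in\Lambda$, and hence*
$$\prod_k\big(T_k^*/T_k^0\big)^{1/K}\ge(1-\beta)\lambda\rho(\theta).$$
*If the probing times are equal, then for every $\varepsilon>0$ there are bounded i.i.d. rates for which $T^*_k\le(\rho(\theta)+\varepsilon)T^0_k$ for all $k$.*

Thus heterogeneous channels can lower the worst case by at most a factor $(1-\beta)^2$ relative to the homogeneous channels of [1]. The next two subsections prove these statements.

### B. The Algorithm

Fix weights $\mathbf w\ge0$ and let $X_k=w_kR_k$. We first put all users on a common scale. If the $X_k$ have continuous distributions and $F$ is the cumulative distribution function (CDF) of $\max_kX_k$, the *rank* of user $k$ is $Z_k=-\ln F(X_k)$. Small ranks are good.

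Appendix B extends this definition to arbitrary distributions by random tie-breaking. In all cases the ranks $Z_k\in[0,\infty]$ have three properties:

1. They are independent, and $Z_k$ is known once user $k$ is probed.
2. $\min_kZ_k$ is a unit exponential variable.
3. There is a nonincreasing $f\ge0$ with $f(\infty)=0$ such that, almost surely, $X_k\ge f(Z_k)$ for all $k$, and the user of smallest rank has $X_k=f(Z_k)=\max_jX_j$.

Write $\Pr\{Z_k>s\}=e^{-h_k(s)}$. Properties 1 and 2 give
$$\sum_kh_k(s)=s. \tag{3}$$
Each $h_k$ is therefore nondecreasing and 1-Lipschitz, with $h_k(0)=0$. The *max-weight genie*, which serves the user of smallest rank, gives user $k$ the weighted throughput
$$\int_0^\infty f(s)e^{-s}\,dh_k(s). \tag{4}$$

A *profile* is a nondecreasing, absolutely continuous function $p:[0,\infty)\to[0,\bar u]$ with $p(0)=0$. Roughly, $p(s)$ is the fraction of the probing load that the scheduler will spend before accepting rank $s$. Put $v(s)=\lambda p(\lambda s)$ and
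$$G(v,h)=\frac{1-e^{-vh}}{1-e^{-h}},\qquad G(v,0)=v .$$
The function $G(\cdot,h)$ is the CDF of the density on $[0,1]$ proportional to $e^{-ht}$. Hence $G$ is smooth and nondecreasing in both arguments.

> **Algorithm 1** (one slot)
>
> 1. Draw arrival times $A_k\in[0,\infty]$, independent of each other and of the ranks, with $\Pr\{A_k\le s\}=G(v(s),h_k(s))$.
> 2. Go through the users with finite $A_k$ in increasing order of $A_k$. At user $k$, stop if some probed user has rank at most $A_k$. Otherwise probe $k$.
> 3. Serve the probed user of smallest rank, if any user was probed.

The order and the thresholds are fixed before the first probe. No dynamic program has to be solved.

**Theorem 2.** *Assume (A) and let $r$ be attainable. There is a profile, depending only on $\theta$ and $r$, for which Algorithm 1 gives every user with $w_k>0$ at least $(1-\beta)\lambda r$ times its throughput under the max-weight genie.*

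For continuous rate distributions and $w_k=1/T_k^0$, the max-weight genie achieves $\mathbf T^0$. Algorithm 1 then protects the PF throughput of each user individually.

The proof rests on the following lemma. For a profile $p$, define
$$\phi_p(s)=p(s)\,c(p(s))\,e^{-sp(s)}+\int_s^\infty c(p(t))\,e^{-tp(t)}\,dp(t).$$

**Lemma 2.** *Under (A), for every profile $p$ and every user $k$, Algorithm 1 satisfies*
$$w_kT_k\ \ge\ (1-\beta)\lambda\int_0^\infty f(s)\,\phi_p(\lambda s)\,dh_k(s). \tag{5}$$

*Proof:* Let $\tau_j=\max(A_j,Z_j)$. These variables are independent, and the choice of $G$ gives
$$\Pr\{\tau_j\le t\}=G(v(t),h_j(t))\big(1-e^{-h_j(t)}\big)=1-e^{-v(t)h_j(t)}. \tag{6}$$
Finite arrival times and ranks have no atoms, so ties among them can be ignored. User $j$ is probed exactly when $A_j<\min_{i\ne j}\tau_i$.

Suppose that $\tau_k=t<\infty$ and $\tau_j>t$ for all $j\ne k$. Then $k$ is probed, and another user $j$ is probed exactly when $A_j<t$. Such a user has $Z_j=\tau_j>t\ge Z_k$. Hence $k$ is served.

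Condition on $(A_k,Z_k)$ with $\tau_k=t$, and write $v=v(t)$ and $h_j=h_j(t)$. By (3) and (6), the event $\{\tau_j>t\text{ for all }j\ne k\}$ has probability $e^{-v(t-h_k)}$. Given this event, user $j\neq k$ is probed with probability
$$\frac{G(v,h_j)e^{-h_j}}{e^{-vh_j}}=\frac{e^{vh_j}-1}{e^{h_j}-1}\le v,$$
by convexity of the exponential. For $h_j=0$ the probability equals $v$. The conditional mean of $L$ is therefore at least
$$1-\beta_k-(\theta-\beta_k)v\ \ge\ 1-\beta-(\theta-\beta)v\ \ge\ (1-\beta)\,c(p(\lambda t))\ \ge\ 0 .$$
Here we used $v\le1$ and $\lambda(\theta-\beta)\le(1-\beta)\theta$.

Fix $z<\infty$. Put $q(t)=(1-\beta)c(p(\lambda t))e^{-tv(t)}$ and $\mu(dt)=\Pr\{\tau_k\in dt,\ Z_k\le z\}$. We have shown that
$$\mathbb E[L;\ k\text{ served},\ Z_k\le z]\ \ge\ \int_{[0,\infty)} q(t)\,e^{v(t)h_k(t)}\,\mu(dt). \tag{7}$$

On $[0,z]$, $\mu$ agrees with the law of $\tau_k$, so (6) gives $e^{vh_k}\mu(dt)=d(vh_k)$. For $t>z$ we have $\mu([0,t])=(1-e^{-h_k(z)})\,G(v(t),h_k(t))$. Dropping the nonnegative derivative of $G$ in its second argument gives
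$$e^{v(t)h_k(t)}\mu(dt)\ \ge\ \big(1-e^{-h_k(z)}\big)\frac{h_k(t)}{1-e^{-h_k(t)}}\,dv(t)\ \ge\ h_k(z)\,dv(t),$$
because $h/(1-e^{-h})$ is increasing. The right side of (7) is thus at least
$$\int_0^zqv\,dh_k+\int_0^\infty q(t)\,h_k(\min(t,z))\,dv(t)=\int_0^z\Big[q(s)v(s)+\int_s^\infty q\,dv\Big]dh_k(s),$$
by Fubini's theorem. A change of variables shows that the bracket equals $(1-\beta)\lambda\phi_p(\lambda s)$.

Finally, $X_k\ge f(Z_k)$, and the sets $\{f>y\}$ are initial intervals. Integrating the bound over the levels $y$ proves (5). ∎

*Proof of Theorem 2:* Let $a(D)=0$ with $D<\bar u$. Set $p=\sigma^{-1}$ on $[0,\sigma(D)]$ and $p=D$ afterwards. By Lemma 1, $p$ is continuous, monotone, and continuously differentiable except at two points. So it is a profile.

For $s=\sigma(u)$ with $u\le D$, equation (2) gives
$$\phi_p(s)=u\,c(u)e^{-us}+a(u)=re^{-s}.$$
For $s\ge\sigma(D)$, the function $e^s\phi_p(s)=Dc(D)e^{(1-D)s}$ is increasing. Hence $\phi_p(\lambda s)\ge re^{-\lambda s}\ge re^{-s}$ for all $s$. Comparing (5) with (4) completes the proof. ∎

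Algorithm 1 uses only the law of a single slot. Its guarantee therefore also holds for long-run averages under any stationary ergodic rate process whose one-slot law satisfies (A).

### C. On the Optimality of Algorithm 1

The converse applies to all schemes, including those that adapt their probing order to the observations.

**Theorem 3.** *For all $\theta,\varepsilon>0$ there is a CDF $F$ with bounded support and positive mean that has the following property. For any probing times with load $\theta$, if the $R_k$ are independent with CDFs $F^{\beta_k/\theta}$, then every scheme satisfies*
$$\sum_kT_k\le(\rho(\theta)+\varepsilon)\,\mathbb E\max_kR_k .$$

As in [8], the hard distribution combines moderate values with one very rare, very large value. The next lemma bounds all schemes on distributions of this form.

**Lemma 3.** *Let $m>0$, and let $\eta:[0,\infty)\to[0,\infty)$ be nonincreasing, right-continuous and zero on $[1,\infty)$. For $x\in[0,1]$, put $I(x)=m+\int_x^1\eta$, and let $t(x)$ be the length of the interval $\{u\in[0,\bar u]:c(u)I(x)>\theta x\}$. Define*
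$$V=\int_0^{\bar u}(mc(u)-\theta)^+du+\int_0^1\Big[1-c(t(x))e^{-t(x)\eta(x)}\Big]dx,\qquad M=m+\int_0^1\big(1-e^{-\eta(x)}\big)dx .$$
*For $N>1$, let $\eta_N=\eta+(m/N)\mathbf 1_{[0,N)}$ and $F_N=e^{-\eta_N}$. If the $R_k$ are independent with CDFs $F_N^{\beta_k/\theta}$, then every scheme has $\sum_kT_k\le V$. Also, $\mathbb E\max_kR_k\to M$ as $N\to\infty$.*

*Proof:* The maximum has CDF $F_N$, and $\int_0^\infty(1-F_N)\to M$.

Let $Y_\delta$ have CDF $F_N^\delta$, and write $x\vee y=\max(x,y)$. Put $I_N(x)=\int_x^\infty\eta_N$ and $\psi_N(u,x)=c(u)I_N(x)-\theta x$. Since $\mathbb E[x\vee Y_\delta]=x+\int_x^\infty(1-F_N^\delta)$,
$$\frac{d}{d\delta}\mathbb E[x\vee Y_\delta]=\int_x^\infty\eta_NF_N^\delta=\mathbb E\,I_N(x\vee Y_\delta).$$
It follows that
$$c(u+\delta)\,\mathbb E[x\vee Y_\delta]-c(u)x=\int_0^\delta\mathbb E\,\psi_N(u+s,x\vee Y_s)\,ds. \tag{8}$$
For $u\le\bar u$, define
$$W(u,x)=c(u)x+\int_0^{\bar u-u}\mathbb E\big[\psi_N(u+s,x\vee Y_s)^+\big]ds .$$
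The maximum of independent copies of $Y_\delta$ and $Y_s$ is distributed as $Y_{\delta+s}$. Together with (8), this gives
$$\mathbb E\,W(u+\delta,x\vee Y_\delta)\le W(u,x)\qquad\text{whenever }u+\delta\le\bar u .$$

We may assume that a scheme never probes beyond the end of the slot. Let $u\le\bar u$ be its elapsed probing time divided by $\theta$, and let $x$ be the best rate seen. Probing a new user $k$ moves $(u,x)$ to $(u+\delta,x\vee Y_\delta)$ with $\delta=\beta_k/\theta$. Thus $W$ is a supermartingale along the scheme, and it dominates the reward $c(u)x$. Hence $\sum_kT_k\le W(0,0)$.

To bound $W(0,0)$, let $Y_u'\in[0,1]$ have CDF $e^{-u\eta}$, and put $\psi(u,x)=c(u)I(x)-\theta x$. The variable $Y_u$ stochastically dominates $Y_u'$. Also, $\psi_N$ decreases in $x$, and $\psi_N\le\psi$ for $x\le1$. Therefore
$$\mathbb E[\psi_N(u,Y_u)^+]\le\mathbb E[\psi(u,Y'_u)^+]=\psi(u,1)^++\int_0^1\mathbf 1\{\psi(u,x)>0\}\big(\theta+c(u)\eta(x)\big)e^{-u\eta(x)}dx .$$
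Integrate over $u\in[0,\bar u]$ and use
$$\big(\theta+c(u)\eta\big)e^{-u\eta}=-\frac{\partial}{\partial u}\big[c(u)e^{-u\eta}\big]. \tag{9}$$
The result is $W(0,0)\le V$. ∎

*Proof of Theorem 3:* Take $r>\rho(\theta)$. Then $r$ is not attainable, so the solution of (2) exists on $[0,\bar u)$ with $a>0$. Fix $U\in(0,\bar u)$. Define a positive, strictly decreasing function $y$ on $[0,U]$ by
$$y(0)=1,\qquad y'=-\frac{\theta^2y}{c\,(\theta+c\sigma)} .$$
Apply Lemma 3 with $m=\theta$, with $\eta(y(u))=\sigma(u)$ for $u\le U$, and with $\eta=\sigma(U)$ on $[0,y(U)]$.

Both $I(y(u))$ and $\theta y(u)/c(u)$ equal $\theta$ at $u=0$ and have derivative $-\sigma y'$. Hence they coincide, which means that $t(y(u))=u$.

For $x<y(U)$ we have $U\le t(x)\le\bar u$. By (9), replacing $t(x)$ by $U$ for these $x$ lowers $V$ by at most
$$(\bar u-U)\big(\theta+\sigma(U)\big)e^{-U\sigma(U)}\le(\bar u-U)(\theta+1/U)=:\varepsilon_U .$$
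The first integral in $V$ vanishes because $m=\theta$. Put
$$H(u)=1-c(u)e^{-u\sigma(u)}-r\big(1-e^{-\sigma(u)}\big).$$
We have $H(0)=0$, and $\{x:t(x)>u\}=[0,y(u))$ for $u<U$. Consequently
$$V-rM\le\varepsilon_U-r\theta+\int_0^1H(\min(t(x),U))\,dx=\varepsilon_U-r\theta+\int_0^UyH'\,du. \tag{10}$$

The last integrand is an exact derivative. By (2), $re^{-\sigma}-uce^{-u\sigma}=a$, so
$$H'=(\theta+c\sigma)e^{-u\sigma}-a\sigma' .$$
Let $Q=I(y)+\sigma y=y(\theta+c\sigma)/c$. Then $Q'=\sigma'y$, and
$$(aQ)'=-ce^{-u\sigma}Q+a\sigma'y=-yH' .$$
It follows that $\int_0^UyH'\,du=r\theta-a(U)Q(U)\le r\theta$.

By (10) and $M\ge\theta$, we obtain $V/M\le r+\varepsilon_U/\theta$. Choose $r$ close to $\rho(\theta)$, then $U$ close to $\bar u$, and then $N$ large. The CDF $F=F_N$ has the required property. ∎

*Proof of Theorem 1 and Corollary 1:* Multiply the bounds of Theorem 2 by $w_k$, sum over $k$, and take the supremum over attainable $r$. This proves (1) with $\gamma=(1-\beta)\lambda\rho(\theta)$. Theorem 3 and (1) with unit weights give $\gamma^*\le\rho(\theta)$.

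The first part of the corollary follows because $\mathbf T^*$ maximizes the geometric mean over $\Lambda$. For equal probing times, the rates in Theorem 3 are i.i.d. Both regions are then symmetric and convex, so each PF point divides the maximal sum throughput equally. This proves the second part. ∎

### D. Closed-Form Bounds

**Theorem 4.** *Let $\ell(\theta)=e^{-\theta}$ for $\theta\le1$ and $\ell(\theta)=1-\theta+\theta e^{-1/\theta}$ for $\theta\ge1$. Then*
$$\ell(\theta)\le\rho(\theta)\le\sqrt{1+\theta^2}-\theta .$$
*In particular, $\rho(\theta)=1-\theta+\theta^2/2+O(\theta^3)$ as $\theta\to0$, and $\rho(\theta)=1/(2\theta)+O(\theta^{-2})$ as $\theta\to\infty$.*

*Proof:* With $\beta_k=\theta/K$ and $K\to\infty$, Theorem 1 gives $\gamma^*\to\rho(\theta)$. It suffices to bound $\gamma^*$.

For the lower bound, let $s_0=\min(\theta,1)$, and let $p$ rise linearly from $0$ to $\bar u$ on $[s_0,s_0+\delta]$. The function $c(u)e^{-us}$ decreases in $u$, so $\phi_p\ge e^{-\delta}\phi_0$, where
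$$\phi_0(s)=\begin{cases}\int_0^{\bar u}c(u)e^{-s_0u}du=\ell(\theta),&s\le s_0,\\[2pt] \bar u\,c(\bar u)e^{-\bar us}=(1-\theta)^+e^{-s},&s>s_0.\end{cases}$$
For $z\le s_0$, the integral $\int_0^z\phi_0$ equals $\ell(\theta)z$. For $z>s_0$, it equals $\ell(\theta)-(1-\theta)^+e^{-z}$. In both cases it is at least $\ell(\theta)(1-e^{-z})$. Therefore
$$\int_0^z\lambda\phi_p(\lambda s)\,ds\ge e^{-\delta}\ell(\theta)(1-e^{-\lambda z})\ge e^{-\delta}\lambda\ell(\theta)(1-e^{-z}).$$
Sum (5) over $k$ using (3), and integrate this inequality over the level sets of $f$. Letting $\delta\to0$ gives $\gamma^*\ge(1-\beta)\lambda\ell(\theta)$.

For the upper bound, let $b=\sqrt{1+\theta^2}-\theta$. Apply Lemma 3 with $m=\theta/b$ and $\eta=n\mathbf 1_{[0,1)}$. Then
$$V\le1+\frac{(1-b)^2}{2b}=\frac{1+b^2}{2b},$$
while $M\to1+\theta/b$ as $n\to\infty$. Hence $\gamma^*\le(1+b^2)/(2b+2\theta)=b$. ∎

## IV. Other Channel Models

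In this section $K\ge2$ and every probe takes time $\beta$, so $\theta=K\beta$.

### A. Correlated Channels

Call a scheme *nonadaptive* if it chooses the whole set of probed users before seeing any rate.

**Theorem 5.** *Let $\gamma_c=\max_{1\le j\le K}(j/K)(1-j\beta)$.*

*(i) The largest $\gamma$ such that $\gamma\Lambda^0\subseteq\Lambda$ for all joint rate laws is $\gamma_c$.*

*(ii) Under (A), the worst-case fraction for nonadaptive schemes is also $\gamma_c$.*

*Proof:* A uniformly random set of $j$ users contains a maximizer of $w_kR_k$ with probability at least $j/K$. Criterion (1) does not use independence, and it applies equally to nonadaptive schemes. This proves both lower bounds.

For the upper bound in (ii), take i.i.d. rates equal to $1$ with probability $\varepsilon$ and to $0$ otherwise. A set of $j$ users yields at most $(1-j\beta)^+j\varepsilon$. The genie obtains $K\varepsilon(1+o(1))$ as $\varepsilon\to0$.

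For (i), we use the Pareto mixture of uniform distributions known from the secretary problem [17], [18]. Under an auxiliary law $\mathbb Q$, let $\Theta$ have density $\varepsilon t^{-1-\varepsilon}$ on $[1,\infty)$. Given $\Theta$, let $\xi_1,\dots,\xi_K$ be i.i.d. uniform on $[0,\Theta]$.

Suppose that $j$ adaptively chosen values have been seen, with maximum $x$. The posterior density of $\Theta$ is proportional to $t^{-1-\varepsilon-j}$ on $t\ge x\vee1$. The conditional probability that $x$ is the overall maximum is therefore
$$\mathbb E_{\mathbb Q}\big[(x/\Theta)^{K-j}\mid\text{observations}\big]\le\frac{j+\varepsilon}{K+\varepsilon}.$$

Put $R_k=e^{n\xi_k}$. Let the true law have density $C/\max_kR_k$ with respect to $\mathbb Q$, where $C$ is the normalizing constant. Then $\mathbb E\max_kR_k=C<\infty$. Let $\Delta>0$ be the gap between the two largest $\xi_k$. Every scheme satisfies
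$$\frac{\sum_kT_k}{\mathbb E\max_kR_k}=\mathbb E_{\mathbb Q}\Big[L\,\frac{R_{\rm served}}{\max_kR_k}\Big]\le\max_{1\le j\le K}(1-j\beta)^+\frac{j+\varepsilon}{K+\varepsilon}+\mathbb E_{\mathbb Q}e^{-n\Delta}.$$
Let $n\to\infty$ and then $\varepsilon\to0$. ∎

As $\beta\to0$ with $\theta$ fixed, $\gamma_c$ tends to $1-\theta$ for $\theta\le1/2$ and to $1/(4\theta)$ otherwise. For short probes and heavy load, independence and adaptive stopping together double the guarantee. Neither improves it alone.

### B. Rayleigh Fading

The hard channels of Theorem 3 have rare, very high peaks. Under Rayleigh fading the PF loss grows much more slowly with $K$, even when the users' signal-to-noise ratios differ.

Let $\xi_k$ be i.i.d. unit exponential variables. Let $g$ be the largest sum throughput when $R_k=\xi_k$. This is the scheduling gain evaluated in [1].

**Theorem 6.** *Let $R_k=f_k(\xi_k)$, where each $f_k$ is concave and strictly increasing with $f_k(0)=0$, for example $f_k(t)=\ln(1+\mathrm{SNR}_k\,t)$. Then*
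$$\prod_k\big(T_k^*/T_k^0\big)^{1/K}\ge\frac{g-1/(2\theta)}{1+\ln K}.$$

*Proof:* As in CDF-based scheduling [19], we base the decisions on the $\xi_k$. Relabel the users uniformly at random, and run a scheme that attains $g$. Let $\xi$ be the value it selects, and put $b=\ln K$. The $j$th probe, if made, reveals a fresh exponential variable, so
$$\mathbb E[L(\xi-b)^+]\le e^{-b}\sum_{j\ge1}(1-j\beta)^+\le\frac1{2\theta}.$$
Hence $g':=\mathbb E[L\min(\xi,b)]\ge g-1/(2\theta)$. Concavity gives
$$\min(t,b)\le \frac{b\,f_k(t)}{f_k(b)}\le\max(t,b).$$
By symmetry, the scheme has $T_k\ge f_k(b)g'/(Kb)$. The genie satisfies
$$\sum_k\frac{b\,T_k^0}{f_k(b)}\le b+\sum_k\mathbb E(\xi_k-b)^+=1+\ln K .$$
Thus $K^{-1}\sum_kT_k^0/T_k\le(1+\ln K)/g'$. The result follows from the inequality of arithmetic and geometric means and the optimality of $\mathbf T^*$. ∎

For linear $f_k$ the ratio equals $g/\sum_{j\le K}j^{-1}$. So for fixed $\beta$ and $K\to\infty$, the exponential example of [1] is asymptotically the worst member of this class.

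## V. Numerical Results

Table I evaluates Theorems 4 and 5 in the limit $\beta\to0$. The bounds on $\rho$ are rounded outward.

**Table I.** Worst-case fraction of the genie-aided throughput region.

| Probing load $\theta$ | 0.25 | 0.5 | 1 | 2 | 5 | 10 |
|---|---|---|---|---|---|---|
| Upper bound on $\rho(\theta)$ | 0.781 | 0.619 | 0.415 | 0.237 | 0.100 | 0.050 |
| Lower bound on $\rho(\theta)$ | 0.778 | 0.606 | 0.367 | 0.213 | 0.093 | 0.048 |
| Correlated or nonadaptive | 0.750 | 0.500 | 0.250 | 0.125 | 0.050 | 0.025 |
| Probing all users | 0.750 | 0.500 | 0 | 0 | 0 | 0 |

A coarse numerical integration of (2), used in none of the proofs, gives $\rho(1)\approx0.41$ and $\rho(2)\approx0.23$. At $\theta=1$, probing all users would consume the whole slot. With independent channels and short probes, every user can nevertheless keep about two fifths of its genie-aided throughput.

## VI. Conclusion

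For independent channels with known statistics, the probing load $\theta$ determines the worst-case cost of acquiring CQI up to a factor $(1-\beta)^2$. The guarantee covers the whole throughput region, and a random probing order with precomputed thresholds attains it within that factor. Two questions remain open: the exact value of $\gamma^*$ for a fixed probe length, and the corresponding curve when several users are served in each slot.

## Appendix A: Proof of Lemma 1

Let $0\le u<\bar u$, $a\ge0$ and $(u,a)\ne(0,0)$. The map $\sigma\mapsto ae^\sigma+uc(u)e^{(1-u)\sigma}$ has a positive derivative and maps $\mathbb R$ onto $(0,\infty)$. It therefore takes the value $r$ at a unique point, which is smooth in $(u,a)$ by the implicit function theorem. So (2) has a unique local solution. Since $a$ decreases from $r$, the solution continues until $a=0$ or $u\to\bar u$.

Clearly $\sigma(0)=0$. Differentiating $a+uce^{-u\sigma}=re^{-\sigma}$ gives
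$$\sigma'=\frac{u(\theta+c\sigma)}{ae^{u\sigma}+u(1-u)c}.$$
The denominator is positive, so $\sigma$ is nondecreasing as long as $\theta+c\sigma>0$. That condition holds at $u=0$ and hence persists. Thus $\sigma\ge0$, and $\sigma'>0$ for $u>0$.

From $\sigma\ge0$ we get $uc(u)\le r$ along the solution. Every positive $r<\sup_{u<\bar u}uc(u)$ is therefore attainable. We also get $a(u)\ge r-u$, so no $r\ge1$ is attainable. ∎

## Appendix B: Ranks for General Distributions

Let $B$ be the average of the CDFs of $X_1,\dots,X_K$. With independent uniform variables $U_k$ on $[0,1]$, put
$$S_k=B(X_k-)+U_k\big(B(X_k)-B(X_k-)\big).$$
Write $B^{-1}(t)=\inf\{x:B(x)\ge t\}$, and similarly for other CDFs. For a uniformly random index $k$, the variable $S_k$ is uniform and $X_k=B^{-1}(S_k)$ almost surely. This is the standard distributional transform [20]. Hence, for each fixed $k$, $S_k$ has no atoms and $X_k=B^{-1}(S_k)$ almost surely.

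Let $\Phi$ be the continuous CDF of $\max_kS_k$. Define
$$Z_k=-\ln\Phi(S_k),\qquad f(s)=B^{-1}\big(\Phi^{-1}(e^{-s})\big)\quad(0<s<\infty),\qquad f(\infty)=0 .$$
Property 1 is clear. Property 2 holds because $\Phi(\max_kS_k)$ is uniform. By (3), the ranks have no finite atoms, so the user of smallest rank is almost surely unique and has the largest $S_k$. Finally, $\Phi^{-1}(\Phi(x))\le x$ whenever $\Phi(x)>0$, with equality almost surely at $x=\max_kS_k$. This gives Property 3. ∎
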